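# The Minimax Risk for Block Decreasing Densities, up to Universal Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the densities on $[0,1]^d$ that are non-increasing in each variable and bounded by $B$, and put $S=\log(1+B)$. Biau and Devroye showed that in fixed dimension the minimax $L_1$ risk from $n$ observations is of order $(S^d/n)^{1/(d+2)}$. Their upper and lower bounds differ by a factor exponential in $d$, and the lower bound needs $B$ to be exponentially large. We determine the risk up to universal constants for all $n\ge1$, $d\ge1$ and $B\ge2$. It is of order
$$\min\Big\{1,\Big(1+\frac d{\log(n+1)}\Big)\Big(\frac{\Lambda^d}{n}\Big)^{1/(d+2)}\Big\},\qquad \Lambda=\max\Big(\sqrt{\frac Sd},\frac Sd\Big).$$
The order is unchanged if boundedness is weakened to $\int f^2\le B$. It is attained by one estimate that uses neither $B$ nor the support of $f$.

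**Keywords and phrases.** Block decreasing density, high-dimensional density estimation, minimax risk, metric entropy, adaptation.

**2020 Mathematics Subject Classifications:** Primary 62G07; secondary 62C20.

## §1. Introduction

A density on $[0,\infty)^d$ is called *block decreasing* when its value cannot go up as any one coordinate is increased. This constraint asks for neither smoothness nor independence. It is therefore a natural test of what shape information alone can achieve when the dimension is large.

Write $\mathcal F_B$ for the block decreasing densities on $I_d=[0,1]^d$ with $f\le B$, and $\mathcal G_B\supset\mathcal F_B$ for those with $\int f^2\le B$. Values on the boundary of $I_d$ are ignored. The minimax risk of a class $\mathcal F$ is
$$\mathcal R_n(\mathcal F)=\inf_{f_n}\sup_{f\in\mathcal F}\mathbb E\int|f_n-f|,$$
where $f_n$ ranges over the estimates based on $n$ independent observations from $f$.

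For $d=1$, Birgé (1987a, 1987b) found the rate $(S/n)^{1/3}$, where $S=\log(1+B)$. Biau and Devroye (2003) obtained the rate $(S^d/n)^{1/(d+2)}$ for each fixed $d$. The constant in their lower bound is of order $2^{-d}/d$, while the constant in their histogram upper bound is of order $d^22^d$. Their lower bound also requires $S$ to be at least about $3.16d$. Gao and Wellner (2007) determined the order of the $L_1$ entropy of bounded monotone functions, again for fixed $d$.

The role of the dimension has mostly been studied for the recovery of a bounded monotone function from its values. The bounds of Bshouty and Tamon (1996), Kunsch (2018) and Black (2024) put the required sample size near $\exp(\sqrt d/\epsilon)$ for errors $\epsilon$ above the order $d^{-1/2}$, with logarithmic gaps in the exponent. On $\{0,1\}^d$, Rubinfeld and Vasilyan (2020) treat monotone distributions, and Biau (2026) treats monotone regression under an influence constraint. These results do not give the joint effect of $B$ and $d$ on $\mathcal R_n(\mathcal F_B)$.

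Throughout, $B\ge2$. The letters $c,C$ denote positive universal constants that may change from line to line, and $\asymp$ means equality up to such constants. Set
$$\lambda=\min\big(1,\sqrt{S/d}\big),\quad \nu=\max(1,S/d),\quad \Lambda=\lambda\nu,\quad \ell=\log(n+1),$$
$$\rho=\Big(\frac{\Lambda^d}n\Big)^{1/(d+2)},\qquad \psi=\psi(n,d,B)=\min\Big\{1,\Big(1+\frac d\ell\Big)\rho\Big\}.$$
We often use that $S>1$, $\lambda\ge d^{-1/2}$ and $n\rho^2=(\Lambda/\rho)^d$. Our main result is that, for all $n$, $d$ and $B\ge2$,
$$\mathcal R_n(\mathcal F_B)\asymp\mathcal R_n(\mathcal G_B)\asymp\psi\asymp
\begin{cases}
\min\big\{1,\ d^{-1}(S^d/n)^{1/(d+2)}\big\}, & S\ge d,\\[2pt]
\sqrt{S/d}\;n^{-1/(d+2)}, & S\le d,\ n\ge e^d,\\[2pt]
\min\big\{1,\ \sqrt{dS}/\log(n+1)\big\}, & S\le d,\ n\le e^d.
\end{cases}\tag{1}$$
The first line closes the exponential gap in the theorem of Biau and Devroye: the correct constant is of order $1/d$. The other two lines lie outside the range of their lower bound. They show that the dependence on $B$ changes at $S=d$.

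Section 2 proves the lower bound. Section 3 derives the upper bound from a bound on covering numbers, which is proved in sections 4 and 5. Section 6 removes the need to know $B$ and the support.

## §2. Minimax lower bounds in every dimension

We use the method of Assouad (1983) with two families of perturbations. The first lives on a geometric grid, as in Birgé (1987a) and Biau and Devroye (2003). The second uses the random monotone formulas of Talagrand (1996), placed in successive bands as in Black (2024). In both cases the perturbed density is an exponential tilt of the uniform density, with relative entropy at most a small multiple of $S$.

**Theorem 1.** *For all $n,d\ge1$ and $B\ge2$, we have $\mathcal R_n(\mathcal F_B)\ge c\,\psi(n,d,B)$.*

The following lemma takes care of truncation and normalization.

**Lemma 1.** *There is a universal $c_0\in(0,1)$ with the following property. Let $0<\epsilon\le1/6$, and let $q$ be a positive density on $I_d$ with $\int q\log q\le c_0S$. Let $U_1,\dots,U_M$ be disjoint sets on each of which $q$ is constant, and put $p_i=\int_{U_i}q$. Suppose that*

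1. *$q_\theta=q\,(1+\epsilon\sum_i\theta_i1_{U_i})$ is block decreasing for every $\theta\in\{0,1\}^M$;*
2. *$\sum_ip_i\ge1/100$;*
3. *$p_i\le\frac14\min\{1,1/(n\epsilon^2)\}$ for every $i$.*

*Then $\mathcal R_n(\mathcal F_B)\ge\epsilon/2000$.*

**Proof.** The function $\phi(y)=y-1+e^{-y}$ is nonnegative and convex, with $\phi(0)=0$. Hence $\phi(\frac14\log B)\ge cS$. Since $\int q\,\phi(\log q)=\int q\log q$, the set $\{q>B^{1/4}\}$ has $q$-mass at most $1/200$ if $c_0$ is small enough. Discard the $U_i$ contained in this set. The others have total mass at least $1/200$.

Put $g_\theta=\min(q_\theta,B^{1/2})$. As $7/6\le B^{1/4}$, the truncation does not act on the remaining $U_i$. Moreover $Z_\theta=\int g_\theta\in[0.99,7/6]$, so $f_\theta=g_\theta/Z_\theta$ belongs to $\mathcal F_B$.

Let $\theta'$ be obtained from $\theta$ by changing $\theta_i$ from 0 to 1. Write $Z=Z_\theta$ and $Z'=Z_{\theta'}=Z+\epsilon p_i$. Then
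$$\int_{U_i}|f_{\theta'}-f_\theta|=\frac{\epsilon p_i(Z-p_i)}{ZZ'}\ge\frac{\epsilon p_i}2,$$
$$\int\sqrt{g_\theta g_{\theta'}}=\frac{Z+Z'}2-\frac{p_i}2\big(\sqrt{1+\epsilon}-1\big)^2\ge\sqrt{ZZ'}-\frac{p_i\epsilon^2}8.$$
Thus $\int\sqrt{f_\theta f_{\theta'}}\ge1-1/(30n)$. By Le Cam's inequality $\int\min(g,h)\ge\frac12(\int\sqrt{gh})^2$, the minimum of the two $n$-fold product densities has integral at least $2/5$.

For any estimate, the expected errors on $U_i$ under $f_\theta$ and $f_{\theta'}$ therefore add up to at least $\epsilon p_i/5$. Averaging over $\theta$ and summing over $i$ gives a risk of at least $\epsilon\sum_ip_i/10$. □

**Proof of theorem 1.** *First construction.* Put
$$\epsilon=\frac{c_0}6\min(\lambda,\rho),\qquad \kappa=c_0\Lambda,\qquad \eta=\frac\epsilon\kappa\le\frac16\min\Big(1,\frac\rho\Lambda\Big),\qquad \beta=\frac{1-\eta}{1+\epsilon}.$$
For $\mathbf i\in\{0,1,\dots\}^d$, write $|\mathbf i|=\sum_ji_j$. Let $q$ spread the mass $\eta^d(1-\eta)^{|\mathbf i|}$ uniformly over the cell $\prod_j(\beta^{i_j+1},\beta^{i_j}]$. Since $1-\beta=\eta(1+\kappa)/(1+\epsilon)$, its value there is
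$$q=(1+\kappa)^{-d}(1+\epsilon)^{|\mathbf i|+d}.$$
Under $q$, each $i_j+1$ has mean $1/\eta$. Hence
$$\int q\log q\le d\big(\kappa-\log(1+\kappa)\big)\le d\min(\kappa,\kappa^2)\le c_0S.$$

Take for the $U_i$ finitely many cells of total mass at least $1/100$. Condition 1 holds because raising any $i_j$ by one multiplies $q$ by $1+\epsilon$. Condition 3 holds because $\eta^d\le1/6$ and $n\epsilon^2\eta^d\le n\rho^2(\rho/\Lambda)^d/36=1/36$. Therefore
$$\mathcal R_n(\mathcal F_B)\ge c\min(\lambda,\rho).\tag{2}$$

If $S\ge d$, then $\lambda=1$, and either $\ell>d/110$ or $\rho\ge n^{-1/(d+2)}\ge1/2$. In both cases (2) proves the theorem. If $S<d$, then $\rho\le\lambda d^{1/(d+2)}\le2\lambda$, so (2) proves the theorem when $\ell>d/110$. It remains to obtain the lower bound $c\min(1,d\lambda/\ell)$ when $S<d$ and $\ell\le d/110$.

*Second construction.* In this case $d\ge76$. Put
$$k=\lceil2\ell\rceil+6,\qquad w=\Big\lfloor\frac d{8k}\Big\rfloor,\qquad \epsilon=\frac{c_0}6\min(1,w\lambda).$$
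Then $8\le k\le13\ell\le d/8$ and $w\ge d/(208\ell)$. So it suffices to apply lemma 1 with this $\epsilon$.

Associate with $x$ the set $z=\{j:x_j\le1/2\}$ and the *band* $b(z)=\lfloor|z|/w\rfloor$. Call a band $b$ central if $d/4\le bw\le3d/4$. Let $\pi$ be the density proportional to $e^{\tau|z|}$, where $\tau=\log(1+\epsilon)/w$. Under $\pi$, the events $j\in z$ are independent, with a common probability in $[1/2,7/13]$. By Chebyshev's inequality, $3d/8\le|z|\le5d/8$ with probability at least $1-36/d\ge1/2$. On this event $b(z)$ is central.

A uniformly chosen $k$-subset of $\{1,\dots,d\}$ lies in $z$ with probability $r(|z|)$, where $r(m)=\binom mk/\binom dk$. In a central band $b$,
$$r(bw)\le(3/4)^8<\frac1{2e},\qquad 1\le\frac{r(|z|)}{r(bw)}\le\Big(1+\frac{8w}d\Big)^k\le e.$$
For each central band, draw $M_b=\lfloor1/(2e\,r(bw))\rfloor$ such subsets independently, and call them its *terms*. For $z$ in the band, $1/(4e)\le M_br(|z|)\le1/2$. So $z$ contains exactly one term of its band with probability at least $1/(8e)$.

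Let $U_{b,i}$ be the set of $x$ in band $b$ for which $z$ contains the $i$-th term of that band and no other. We can fix the terms so that these sets have total $\pi$-mass at least $1/(16e)$.

Let $\chi(z)=1$ if $z$ contains at least two terms of its band, and $\chi(z)=0$ otherwise. Take $q$ proportional to $(1+\epsilon)^{b(z)+\chi(z)}$. Within each band, $\chi+\sum\theta_{b,i}1_{U_{b,i}}$ is $\{0,1\}$-valued and increasing in $z$. This gives condition 1.

Next, $(1+\epsilon)^{-2}\le q/\pi\le(1+\epsilon)^2$. The $U_{b,i}$ thus have total $q$-mass at least $1/100$, and each has mass at most $(7/6)^2(7/13)^k\le1/(4n)$. Finally,
$$\int q\log q\le\log\int q^2\le4\epsilon+d\log\big(1+\tanh^2(\tau/2)\big)\le4\epsilon+\frac{d\tau^2}4\le c_0S.$$
All the hypotheses of lemma 1 are met. □

**Remark. On the range of $B$.** Some lower bound on $B$ is needed in (1), since $\int|f-1|\le2(B-1)$ on $\mathcal F_B$. We do not treat the nearly uniform case $1<B<2$.

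## §3. A minimax optimal minimum distance estimate

We use the minimum distance estimate of Yatracos (1985), in the form given by Devroye and Lugosi (2001, chapters 6 and 7). Given densities $g_1,\dots,g_M$ and $n$ observations from an arbitrary density $f$, it selects $f_n\in\{g_1,\dots,g_M\}$ such that
$$\mathbb E\int|f_n-f|\le3\min_i\int|g_i-f|+C\sqrt{\frac{\log(2M)}n}.\tag{3}$$
Let $\mathcal N(\epsilon)$ be the least size of a subset of $\mathcal G_B$ that is an $\epsilon$-net of $\mathcal G_B$ in $L_1$.

**Theorem 2.** *For all $n,d\ge1$ and $B\ge2$, the minimum distance estimate over a suitable net of $\mathcal G_B$ satisfies*
$$\sup_{f\in\mathcal G_B}\mathbb E\int|f_n-f|\le C\,\psi(n,d,B).$$

Theorems 1 and 2 give (1). Theorem 2 rests on the next result.

**Theorem 3.** *There is a universal $C_0$ such that, for all $d\ge1$, $B\ge2$ and $\epsilon>0$,*
$$\log\mathcal N(\epsilon)\le\Big(1+\frac{C_0\Lambda}\epsilon\Big)^d.$$

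**Proof of theorem 2.** If $\rho\le\Lambda/2$, take $\epsilon=2C_0\rho$. Then $\log(2\mathcal N(\epsilon))\le2(\Lambda/\rho)^d=2n\rho^2$, and (3) is at most $C\rho$.

If $\rho>\Lambda/2$, take $\epsilon=2C_0d\Lambda/\ell$. Then $\log\mathcal N(\epsilon)\le\sqrt{n+1}$. As $d\Lambda\ge1$, the last term of (3) is at most $Cn^{-1/4}\le Cd\Lambda/\ell$. So (3) is at most $Cd\rho/\ell$. In both cases the error is also at most 2. □

Both parts of the proof of theorem 3 use the following inequality. If $g\ge0$, $\int g\le1$, $\int g^2\le B$, and $Z\in L_2(I_d)$ has mean zero, then for $t>0$,
$$t\int gZ\le2S+\log\int e^{tZ}.\tag{4}$$
Indeed, let $a=\int g>0$. Two applications of Jensen's inequality give
$$\frac ta\int gZ\le\log\int e^{tZ}+\int\frac ga\log\frac ga\le\log\int e^{tZ}+\log\frac B{a^2}.$$
Multiply by $a$, and use $\log\int e^{tZ}\ge0$ and $2a\log(1/a)\le1<S$.

## §4. Covering numbers at small scales

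Here we prove theorem 3 for $\epsilon\le\lambda$. Kunsch (2018), following Bshouty and Tamon (1996), approximated monotone functions by truncated Haar expansions. We apply such an expansion to the square roots of the positive and negative parts of a *difference* of two densities. The resulting error is governed by the average of the variations along the $d$ axes, rather than by their sum.

For a box $R=\prod_j[a_j,b_j]$ in the interior of $I_d$ and a block decreasing $f$, define
$$V_j(f;R)=\int_R\big(f|_{x_j=a_j}-f|_{x_j=b_j}\big)\,dx,\qquad V(f;R)=\sum_{j=1}^dV_j(f;R).$$
If each side of a box $Q$ is cut into $r$ equal parts, the resulting boxes satisfy $\sum_RV(f;R)=V(f;Q)/r$, by telescoping.

**Lemma 2.** *For each such box $R$ there is a linear space $E_R$ of dimension at most $32^d$ with the following property. For block decreasing densities $f,f'$ and $u=f-f'$,*
$$\inf_{g\in E_R}\int_R|u-g|\le2\Big(\frac{V(f;R)+V(f';R)}d\int_R|u|\Big)^{1/2}.$$

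**Proof.** For $m\ge0$, cut $[a_j,b_j]$ into $2^m$ equal intervals, and let $\mathsf E_{j,m}$ average the variable $x_j$ over the interval containing it. Put $\mathsf E_{j,-1}=0$. Every $v\in L_2(R)$ is the orthogonal sum of the functions
$$v_{\mathbf m}=\prod_j(\mathsf E_{j,m_j}-\mathsf E_{j,m_j-1})\,v,\qquad \mathbf m\in\{0,1,\dots\}^d,$$
and
$$\sum_{\mathbf m}|\mathbf m|\,\|v_{\mathbf m}\|_2^2=\sum_j\sum_{m\ge0}\|v-\mathsf E_{j,m}v\|_2^2.$$

Write $u=v_+^2-v_-^2$ with $v_\pm=\sqrt{\max(\pm u,0)}$. Obtain $x'$ from $x$ by redrawing $x_j$ uniformly in its interval of level $m$. Since $\sum_\pm|v_\pm(x)-v_\pm(x')|^2\le|u(x)-u(x')|$, monotonicity gives
$$\sum_\pm\|v_\pm-\mathsf E_{j,m}v_\pm\|_2^2\le\frac12\int_R\mathbb E|u(x)-u(x')|\,dx\le2^{-m-1}\big(V_j(f;R)+V_j(f';R)\big).$$
Let $p_\pm$ be the sum of the components of $v_\pm$ with $|\mathbf m|\le d$. It follows that
$$\sum_\pm\|v_\pm-p_\pm\|_2^2\le\frac{V(f;R)+V(f';R)}d.$$
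Now $\|v_\pm^2-p_\pm^2\|_1\le2\|v_\pm\|_2\|v_\pm-p_\pm\|_2$. By the Cauchy–Schwarz inequality, $g=p_+^2-p_-^2$ satisfies the claimed bound.

This $g$ lies in the span $E_R$ of the indicators of the cells of all grids of levels $\mathbf m$ with $|\mathbf m|\le2d$. There are $\binom{3d}d\le8^d$ such grids, and each has at most $4^d$ cells. □

**Proof of theorem 3 for $\epsilon\le\lambda$.** Divide $(0,1)$ into the intervals $[2^{-i-1},2^{-i}]$, $i\ge1$, and their reflections about $1/2$. Let $Q$ range over the products of $d$ such intervals, and write $|Q|$ for volume. For $\theta>0$,
$$\sum_Q|Q|^\theta\le\Big(\frac2{2^\theta-1}\Big)^d\le\Big(\frac3\theta\Big)^d.\tag{5}$$
Every $f\in\mathcal G_B$ satisfies
$$\int_Qf\le\sqrt{B|Q|},\qquad V(f;Q)\le d\sqrt{B|Q|},\qquad \sum_QV(f;Q)\le4d\lambda.\tag{6}$$

The first bound is the Cauchy–Schwarz inequality. For the second, shift $Q$ down along axis $j$ by the length of its $j$-th side. The shifted box lies in $I_d$, and the integral of $f$ over it is at least $V_j(f;Q)$.

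For the third bound, consider first the indicator of an interval with endpoints $0$ and $s$, in dimension one. It drops across at most one of our intervals. That interval contains $s$, so its length is at most $2s(1-s)=2\int_0^s(1-2x)\,dx$. Integrating over the level sets of $f$ on each axis-parallel line, we get
$$\sum_QV(f;Q)\le2\int fZ,\qquad Z=\sum_j(1-2x_j).$$
Here $Z\le d$ and $\log\int e^{tZ}\le dt^2/2$. Thus (4) gives $\int fZ\le\min(d,2\sqrt{dS})$, and (6) follows.

We give a lower resolution to very small boxes. Put $\gamma_Q=\min\{1,24^d\sqrt B\,|Q|^{1/4}\}$. By (5) and $B^{1/\nu}\le e^d$,
$$\sum_{\gamma_Q<1}\frac{\sqrt{B|Q|}}{\gamma_Q}\le2^{-d}\le\lambda,\qquad \sum_Q\gamma_Q^d\le\sum_Q\gamma_Q^{1/\nu}\le(24e)^d(12\nu)^d.\tag{7}$$
Fix a real $r\ge1$. Discard the boxes with $r\gamma_Q<1$. Cut each side of every other $Q$ into $\lfloor r\gamma_Q\rfloor\ge r\gamma_Q/2$ equal parts. Let $E$ be the direct sum of the spaces $E_R$ over the resulting boxes $R$. By (7), $\dim E\le(Cr\nu)^d$.

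By (6) and (7), each $f\in\mathcal G_B$ has mass at most $\lambda/r$ on the discarded boxes, and
$$\sum_RV(f;R)\le\frac2r\sum_Q\frac{V(f;Q)}{\gamma_Q}\le\frac{10d\lambda}r.$$
For $f,f'\in\mathcal G_B$, lemma 2 and the Cauchy–Schwarz inequality now give
$$\inf_{g\in E}\|f-f'-g\|_1\le\frac{2\lambda}r+9\sqrt{\frac\lambda r\|f-f'\|_1}.$$

Given $\delta>0$, take $r=\max(1,2^{13}\lambda/\delta)$. The right side is then less than $\delta/4$ whenever $\|f-f'\|_1\le2\delta$. So members of $\mathcal G_B$ that lie within $2\delta$ of $f'$ and are more than $\delta$ apart yield points of $E$ that have norm at most $9\delta/4$ and are more than $\delta/2$ apart. By comparison of volumes, there are at most $10^{\dim E}$ of them. Consequently,
$$\log\mathcal N(\delta)\le\log\mathcal N(2\delta)+\big(C\nu\max(1,\lambda/\delta)\big)^d.$$

Since $\mathcal N(2)=1$, we may sum this over the scales $\delta=2^i\epsilon<2$. The scales $\delta\le\lambda$ contribute at most $2(C\Lambda/\epsilon)^d$. There are at most $1+\log_2(2/\lambda)\le2^d$ other scales, each contributing $(C\nu)^d\le(C\Lambda/\epsilon)^d$. Hence $\log\mathcal N(\epsilon)\le(C\Lambda/\epsilon)^d$. □

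As $\mathcal N$ is non-increasing, enlarging $C_0$ extends the result to $\epsilon\le210\lambda$. In particular, theorem 3 is now proved for $S\ge d$.

## §5. Covering numbers at large scales

When $\epsilon$ is much larger than $\lambda$, a space of dimension $C^d$ is too large. We encode the level sets of $f$ instead, viewing them as functions of binary digits, as Black (2024) does for monotone functions on a grid.

Give $\{-1,1\}^N$ the uniform measure $\mathbb P$, and let $z^j$ be $z$ with its $j$-th coordinate flipped. The *total influence* of a set $A$ is
$$\operatorname{Inf}(A)=\sum_j\mathbb P\{1_A(z)\ne1_A(z^j)\}.$$

**Lemma 3.** *Let $K\ge1$ and $0<\eta\le1$. The sets $A\subset\{-1,1\}^N$ with $\operatorname{Inf}(A)\le K\eta$ have an $\eta$-net, for the distance $\mathbb P(A\triangle A')$, whose cardinality has logarithm at most $e^{CK}\log(2N/\eta)$.*

A bound of this kind would follow from the entropy–influence conjecture of Friedgut and Kalai (1996). We prove it directly at the end of this section.

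**Proof of theorem 3, concluded.** Let $S<d$ and $\lambda\le\epsilon\le1$, and put $K=d\lambda/\epsilon\ge\sqrt d$. It suffices to show that
$$\log\mathcal N(210\epsilon)\le e^{CK},\tag{8}$$
because $e^{C\lambda/\epsilon}\le1+e^C\lambda/\epsilon$ by convexity.

Let $f\in\mathcal G_B$, and let $\bar f$ be its average on the dyadic cubes of side $h=2^{-6d}$. Then $\bar f$ is block decreasing, depends on $N=6d^2$ binary digits, and is at most $2^N$. Both $f(x)$ and $\bar f(x)$ are at least $f(x+h\mathbf 1)$, where $f=0$ outside $I_d$. Since $B\le e^d$,
$$\|f-\bar f\|_1\le2\int_{\{\min_jx_j<h\}}f\le2\sqrt{Bdh}\le d^{-1/2}\le\epsilon.$$

Round $\bar f$ down to the grid $\{0\}\cup\{\epsilon(1+\epsilon)^i:i\ge0\}$. This changes it by at most $2\epsilon$ in $L_1$. The result has the form
$$\tilde f=\sum_{i=1}^M\sigma_i1_{A_i},\qquad M\le Cd^3,\qquad \sum_i\sigma_i\le2^N,$$
where the $\sigma_i>0$ do not depend on $f$, and the $1_{A_i}$ are block decreasing.

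On an axis-parallel line, $A_i$ is an interval with endpoints $0$ and $s$. Flipping the $m$-th binary digit along that line changes membership with probability at most $2\min(s,1-s,2^{-m})$. The sum of these bounds over $m\ge1$ is at most
$$10\Big(s\log\frac1s+(1-s)\log\frac1{1-s}\Big)=10\int_0^s\log\frac{1-x}x\,dx.$$
Therefore $\operatorname{Inf}(A_i)\le10\int_{A_i}Z$, where now $Z=\sum_j\log((1-x_j)/x_j)$. For $0<t\le1/2$,
$$\log\int e^{tZ}=d\log\frac{\pi t}{\sin\pi t}\le2dt^2.$$
Applying (4) with $t=\lambda/2$ and $S=d\lambda^2$ gives
$$\sum_i\sigma_i\operatorname{Inf}(A_i)\le10\int\tilde fZ\le50d\lambda=50K\epsilon.$$

Let $\eta_i$ be the smallest integer power of two that is at least $\max(\operatorname{Inf}(A_i)/K,\ \epsilon2^{-N})$. It has at most $Cd^2$ possible values. Replace $A_i$ by a nearest member of the $\eta_i$-net of lemma 3, or by the empty set if $\eta_i>1$. This changes $\tilde f$ by at most $\sum_i\sigma_i\eta_i\le102\epsilon$.

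We have approximated $f$ within $105\epsilon$ by a member of a fixed family whose cardinality has logarithm at most $Cd^5e^{CK}$. The factor $Cd^5$ is absorbed in the exponential because $K\ge\sqrt d$. Moving the centers into $\mathcal G_B$ doubles the radius and proves (8). □

The proof of lemma 3 starts from the hypercontractive argument of Friedgut (1998). It then splits the coordinates at random, a device also used by Kelman, Kindler, Lifshitz, Minzer and Safra (2020). The main step combines descriptions of the two halves without multiplying the error by a constant.

**Proof of lemma 3.** We work with functions of finitely many independent uniform signs. Write $\hat u(\Gamma)$ for the Fourier–Walsh coefficients of $u$, and put $D_ju(z)=(u(z)-u(z^j))/2$. A *random function* is a family $u=(u^\omega)$ of $[-1,1]$-valued functions indexed by a finite probability space. The norm $\|\cdot\|$ and the inner product $\langle\cdot,\cdot\rangle$ are those of $L_2$ in $(\omega,z)$ jointly. Subscripted norms are in $z$ only.

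A *codebook of level $s$*, for an integer $s\ge0$, consists of at most $2^{2^s}$ functions $\{-1,1\}^{2^s}\to[-1,1]$. An *instance* is obtained by substituting distinct coordinates for the arguments of one of them. Let $e_s(u)$ be the minimum of $\|u-g\|^2$ over all codebooks of level $s$ and all $g$ such that each $g^\omega$ is an instance. The minimum exists by compactness. It does not change if the coordinates of each $u^\omega$ are relabeled, even in a way that depends on $\omega$.

A codebook of level $s$ *generates* a family $\mathcal H$ on any finite set $X$ of coordinates: take all instances, average out the coordinates outside $X$, and allow all sign changes of the coordinates. Each member depends on at most $2^s$ coordinates, and
$$\log_2|\mathcal H|\le2^s\log_2(4|X|+2).\tag{9}$$
The averaging cannot increase the distance to a function of the coordinates in $X$.

For $t\ge1$, let $\mathcal U_t$ be the class of random functions with
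$$\mathbb E\sum_j\|D_ju^\omega\|_1\le t,\qquad \mathbb E\sum_\Gamma(1+1/t)^{|\Gamma|}\,\widehat{u^\omega}(\Gamma)^2\le1.$$
For $t$ a power of two, define $a_1=0$ and $a_t=2a_{t/2}+50\log_2t$, so that $a_t\le100t$. Steps 1 to 4 show that
$$b_t:=\sup_{u\in\mathcal U_t}\sum_{s\ge a_t}e_s(u)\le Ct.\tag{10}$$

*Step 1: a crude bound.* Let $u\in\mathcal U_t$, let $k\ge1$ be an integer, and put $J^\omega=\{j:\|D_ju^\omega\|_1>36^{-k}\}$. The hypercontractive inequality (O'Donnell, 2014, chapter 9) states that $\sum_\Gamma3^{-|\Gamma|}\hat g(\Gamma)^2\le\|g\|_{4/3}^2$. Since $|D_ju^\omega|\le1$, it yields
$$\sum_{|\Gamma|\le k,\ \Gamma\not\subset J^\omega}\widehat{u^\omega}(\Gamma)^2\le3^k\sum_{j\notin J^\omega}\|D_ju^\omega\|_1^{3/2}\le2^{-k}\sum_j\|D_ju^\omega\|_1.$$
By Markov's inequality, $|J^\omega|>2^{7k}$ with probability at most $t2^{-k}$. In that event, reset $J^\omega=\emptyset$. The mean Fourier weight above degree $k$ is at most $2^{-k/t}$. Thus $|J^\omega|\le2^{7k}$ always, and
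$$\mathbb E\sum_{|\Gamma|>k\ \text{or}\ \Gamma\not\subset J^\omega}\widehat{u^\omega}(\Gamma)^2\le3t\,2^{-k/t}.\tag{11}$$

The polynomials of degree at most $k$ in $2^{7k}$ signs form a space of dimension at most $2^{8k^2}$. A minimal $2^{-k}$-net of its unit ball, clipped to $[-1,1]$, gives a codebook of any level $s\ge10k^2$. For such $s$, (11) gives $e_s(u)\le4t2^{-k/t}$. Hence $e_s(u)\le8s^{1/3}2^{-s^{1/6}/\sqrt{10}}$ for $s\ge t^3$, and
$$\sum_{s\ge t^3}e_s(u)\le C.\tag{12}$$
In particular $b_1\le C$. To get (10), it now suffices to prove $b_t\le2b_{t/2}+C$ for $t\ge2$.

*Step 2: splitting the coordinates.* Put $T=t^3$ and $a=a_{t/2}$. By (12), we need only bound $\sum_{0\le k<T}e_{a_t+k}(u)$.

Apply (11) with $k=t^2$, and average each $u^\omega$ over the coordinates outside $J^\omega$. The new random function is still in $\mathcal U_t$. Each $e_s$ changes by at most $4(3t2^{-t})^{1/2}$, so the sum of $T$ terms changes by at most $C$. After relabeling, we may therefore assume that all $u^\omega$ depend on the same $2^{7t^2}$ coordinates.

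Assign these coordinates to sets $X$ and $Y$ by independent fair coins, and write $z=(x,y)$. The section $u^\omega(\cdot,y)$, regarded as a random function indexed by $(\omega,X,y)$, belongs to $\mathcal U_{t/2}$. Indeed, the first defining sum is halved. The second becomes
$$\mathbb E\sum_\Gamma(1+2/t)^{|\Gamma\cap X|}\,\widehat{u^\omega}(\Gamma)^2=\mathbb E\sum_\Gamma(1+1/t)^{|\Gamma|}\,\widehat{u^\omega}(\Gamma)^2.$$
The same holds for $u^\omega(x,\cdot)$.

For each of the two sections, take optimal codebooks of levels $a,\dots,a+T-1$. Then fix a split for which their total error is at most its mean. For $0\le\alpha,\beta<T$, let $\mathcal H_\alpha$ and $\mathcal H'_\beta$ be the families they generate on $X$ and $Y$ at levels $a+\alpha$ and $a+\beta$. We obtain random functions $v_\alpha,w_\beta$ with $v_\alpha^\omega(\cdot,y)\in\mathcal H_\alpha$ and $w_\beta^\omega(x,\cdot)\in\mathcal H'_\beta$ for all $\omega,x,y$, such that
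$$\sum_\alpha\|u-v_\alpha\|^2+\sum_\beta\|u-w_\beta\|^2\le2b_{t/2}.\tag{13}$$
By (9), $\log_2|\mathcal H_\alpha|$ and $\log_2|\mathcal H'_\alpha|$ are at most $8t^22^{a+\alpha}$.

*Step 3: sampling sections.* Put $m_\alpha=512\,t^2T^82^{a+\alpha}$. Draw independent uniform points $x_1,x_2,\dots$ and $y_1,y_2,\dots$, and define
$$\Delta_{\alpha\beta}(\omega,y)=\max_{g\in\mathcal H_\alpha}\Big|\mathbb E_x\,g(x)w_\beta^\omega(x,y)-\frac1{m_\alpha}\sum_{i\le m_\alpha}g(x_i)w_\beta^\omega(x_i,y)\Big|.$$
Define $\Delta'_{\alpha\beta}(\omega,x)$ symmetrically, using $\mathcal H'_\beta$, $v_\alpha$ and $y_1,\dots,y_{m_\beta}$. By Hoeffding's maximal inequality, the mean of $\Delta_{\alpha\beta}$ is at most $(2\log(2|\mathcal H_\alpha|)/m_\alpha)^{1/2}\le1/(4T^4)$. The same bound holds for $\Delta'_{\alpha\beta}$. Summing over $\alpha$ and $\beta$, we can fix the points so that
$$\mathbb E\Delta_{\alpha\beta}+\mathbb E\Delta'_{\alpha\beta}\le\frac1{2T^2}\qquad\text{for all }\alpha,\beta.$$

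For $0\le k<T$, let $W_k(\omega)$ be the list of the functions
$$w_\beta^\omega(x_i,\cdot)\ \ (i\le m_\alpha),\qquad v_\alpha^\omega(\cdot,y_i)\ \ (i\le m_\beta),\qquad \alpha+\beta\le k.$$
Let $J_k$ be the set of coordinates on which at least one of them depends. Both $|J_k|$ and the binary logarithm of the number of values of $W_k$ are at most
$$2T^2\cdot512\,t^2T^8\cdot8t^2\cdot2^{2a+k}=2^{13}t^{34}2^{2a+k}\le2^{a_t+k}.$$
Let $P_k$ be conditional expectation given $W_k$ and the coordinates of $z$ in $J_k$. Let $P_T$ be the identity. These are increasing orthogonal projections, and the count just made shows that
$$e_{a_t+k}(u)\le\|u-P_ku\|^2,\qquad k<T.\tag{14}$$

We claim that
$$|\langle v_\alpha-P_kv_\alpha,w_\beta\rangle|\le T^{-2}\qquad\text{whenever }\alpha+\beta\le k.\tag{15}$$
This is trivial for $k=T$. For $k<T$, drop the indices $\alpha,\beta$. Let $\omega'$ be a conditionally independent copy of $\omega$ given $W_k$. Let $(\xi,\zeta)$ be a sign vector that equals 1 on $J_k$ and has independent uniform signs elsewhere. With coordinatewise products, and $(x,y)$ independent of all these variables,
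$$\langle P_kv,w\rangle=\mathbb E\,v^{\omega'}(x\xi,y\zeta)\,w^\omega(x,y).$$

As a function of $x$, the first factor belongs to $\mathcal H_\alpha$. By the definition of $W_k$ and $J_k$, the functions $w^\omega(\cdot,y)$ and $w^{\omega'}(\cdot,y\zeta)$ agree at $x_1,\dots,x_{m_\alpha}$. Replacing one by the other changes the average over $x$ by at most $\Delta(\omega,y)+\Delta(\omega',y\zeta)$. Now $y\zeta$ is uniform and independent of $(\omega',\xi,x)$. So $\langle P_kv,w\rangle$ is within $2\mathbb E\Delta$ of
$$\mathbb E\,v^{\omega'}(x\xi,y)\,w^{\omega'}(x,y).$$
Here the second factor belongs to $\mathcal H'_\beta$ as a function of $y$. The functions $v^{\omega'}(x\xi,\cdot)$ and $v^{\omega'}(x,\cdot)$ agree at $y_1,\dots,y_{m_\beta}$. The last expectation is therefore within $2\mathbb E\Delta'$ of $\langle v,w\rangle$. This proves (15).

*Step 4: adding the levels.* Put $\Pi_k=P_{k+1}-P_k$. If $\alpha+\beta=k<T$, then (15) gives $|\langle\Pi_kv_\alpha,\Pi_kw_\beta\rangle|\le2T^{-2}$. Apply the Hilbert space identity
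$$\|u-v\|^2+\|u-w\|^2=\|u\|^2+\|u-v-w\|^2-2\langle v,w\rangle$$
to the projected functions. We obtain
$$\|\Pi_ku\|^2\le\|\Pi_k(u-v_\alpha)\|^2+\|\Pi_k(u-w_\beta)\|^2+4T^{-2}.$$
Sum over the $k+1$ pairs with $\alpha+\beta=k$, and then over $k<T$. The $\Pi_k$ have orthogonal ranges, so (13) gives
$$\sum_{k<T}\|u-P_ku\|^2=\sum_{k<T}(k+1)\|\Pi_ku\|^2\le2b_{t/2}+4.$$
Together with (14) and step 2, this yields $b_t\le2b_{t/2}+C$, and hence (10).

*Step 5: counting sets.* Let $\mathcal A$ be a family of sets of influence at most $K\eta$, at pairwise distances greater than $\eta$. A maximal such family is an $\eta$-net, so it suffices to bound $|\mathcal A|$.

Choose an odd $m\in[1/\eta,3/\eta]$. On $m$ independent copies of the cube, put
$$F_A=\prod_{i=1}^m\big(1-2\cdot1_A(z_i)\big).$$
Then
$$\sum_j\|D_jF_A\|_1=\sum_\Gamma|\Gamma|\,\widehat{F_A}(\Gamma)^2=m\operatorname{Inf}(A)\le3K.$$
For $A\ne A'$, the mean of $F_AF_{A'}$ is $(1-2\mathbb P(A\triangle A'))^m\le e^{-2}$. Hence $\|F_A-F_{A'}\|_2>1$.

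Let $t\in[150K,300K]$ be a power of two. Define $u^A$ by multiplying each coefficient $\widehat{F_A}(\Gamma)$ by $(1+1/t)^{-|\Gamma|/2}$. This is an average over random sign flips, so $|u^A|\le1$ and $\|D_ju^A\|_1\le\|D_jF_A\|_1$. Also,
$$\|u^A-F_A\|_2^2\le\frac{3K}{2t}\le\frac1{100}.$$

With $A$ uniform in $\mathcal A$, we have $u\in\mathcal U_t$. By (10), some level $s\le Ct$ satisfies $e_s(u)\le1/200$. For at least half of the $A$, the function $F_A$ is then within $1/5$ of a member of the generated family. These members are distinct. By (9),
$$\log_2|\mathcal A|\le1+2^s\log_2(4mN+2),$$
which proves the lemma. □

## §6. An adaptive estimate

The estimate of section 3 depends on $B$ and on the support. Biau and Devroye (2003) adapt to both by sample splitting and minimum distance selection, with constants that depend on $d$. The same two tools preserve our universal constants.

Let $f$ be a square integrable block decreasing density with bounded support. Let $\prod_j[0,s_j]$ be the smallest box that carries $f$, and set
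$$B(f)=\max\Big\{2,\ s_1\cdots s_d\int f^2\Big\}.$$
The quantity $s_1\cdots s_d\int f^2$ never exceeds their shape parameter $s_1\cdots s_df(0)$, and it is finite for many unbounded densities.

For $n\ge3$, form three disjoint subsamples of size $m=\lfloor n/3\rfloor$.

1. Let $\hat R=\prod_j[0,\hat s_j]$, where $\hat s_j$ is the largest $j$-th coordinate in the first subsample.
2. Keep the points of the second subsample that fall in $\hat R$, and rescale $\hat R$ to $I_d$. For $1\le i\le k=\lceil\log_2(6dn)\rceil$, compute the estimate of theorem 2 with $\log(1+B)=2^i$, and scale it back.
3. Use the third subsample to select $f_n$ among these $k$ densities, as in (3).

If $n<3$, or if no point is kept, return a fixed density.

**Theorem 4.** *For all $n,d\ge1$ and every such $f$,*
$$\mathbb E\int|f_n-f|\le C\,\psi\big(n,d,B(f)\big).$$

**Proof.** Take $B=B(f)$. We may assume $\psi<1$. Then $\rho<1$, so $S<dn$. Also $\rho\ge d^{-1/2}n^{-1/3}$, whence
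$$\psi\ge\frac{d\rho}\ell\ge c\sqrt{\frac{d\ell}n}.\tag{16}$$
This settles the case $n<3$. It also shows that $d/n$ and the selection cost $\sqrt{\log(2k)/m}$ are at most $C\psi$.

Let $p=\int_{\hat R}f$. The marginal distributions are continuous, so $\mathbb E(1-p)\le d/(m+1)$. The density $f^*=f1_{\hat R}/p$ satisfies $\int|f^*-f|=2(1-p)$. By the inequalities of Markov and Chebyshev, outside an event of probability at most $Cd/n$, we have $p\ge1/2$, and the number $m'$ of points kept is at least $m/4\ge n/20$.

Condition on such $\hat R$ and $m'$. The points kept are independent with density $f^*$, whose rescaled version lies in $\mathcal G_{4B}$. Now $\log(1+4B)\le3S$, and some grid value $2^i$ lies in $[3S,6S]$. Multiplying $S$ by at most 6 and dividing $n$ by at most 20 increases $\psi$ by at most a universal factor. By theorem 2, the $i$-th candidate is therefore within expected distance $C\psi$ of $f^*$. Inequalities (3) and (16) complete the proof. □

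**Remark. On computation.** The estimates above search over very large nets, and we have not tried to optimize the constants. We leave open whether a practical procedure attains (1) uniformly in $d$.

## §7. References

P. Assouad, "Deux remarques sur l'estimation," *Comptes Rendus de l'Académie des Sciences, Série I*, vol. 296, pp. 1021–1024, 1983.

G. Biau, "Resolvable Fourier degree and minimax estimation on the Boolean hypercube," arXiv:2609.15595, 2026.

G. Biau and L. Devroye, "On the risk of estimates for block decreasing densities," *Journal of Multivariate Analysis*, vol. 86, pp. 143–165, 2003.

L. Birgé, "Estimating a density under order restrictions: nonasymptotic minimax risk," *Annals of Statistics*, vol. 15, pp. 995–1012, 1987a.

L. Birgé, "On the risk of histograms for estimating decreasing densities," *Annals of Statistics*, vol. 15, pp. 1013–1022, 1987b.

H. Black, "Nearly optimal bounds for sample-based testing and learning of $k$-monotone functions," *Proceedings of RANDOM*, 2024; arXiv:2310.12375.

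N. H. Bshouty and C. Tamon, "On the Fourier spectrum of monotone functions," *Journal of the ACM*, vol. 43, pp. 747–770, 1996.

L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation*, Springer-Verlag, New York, 2001.

E. Friedgut, "Boolean functions with low average sensitivity depend on few coordinates," *Combinatorica*, vol. 18, pp. 27–35, 1998.

E. Friedgut and G. Kalai, "Every monotone graph property has a sharp threshold," *Proceedings of the American Mathematical Society*, vol. 124, pp. 2993–3002, 1996.

F. Gao and J. A. Wellner, "Entropy estimate for high-dimensional monotonic functions," *Journal of Multivariate Analysis*, vol. 98, pp. 1751–1764, 2007.

E. Kelman, G. Kindler, N. Lifshitz, D. Minzer, and M. Safra, "Towards a proof of the Fourier–entropy conjecture?," *Geometric and Functional Analysis*, vol. 30, pp. 1097–1138, 2020.

R. J. Kunsch, "The difficulty of Monte Carlo approximation of multivariate monotone functions," arXiv:1803.00099, 2018.

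R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

R. Rubinfeld and A. Vasilyan, "Monotone probability distributions over the Boolean cube can be learned with sublinear samples," arXiv:2002.03415, 2020.

M. Talagrand, "How much are increasing sets positively correlated?," *Combinatorica*, vol. 16, pp. 243–258, 1996.

Y. G. Yatracos, "Rates of convergence of minimum distance estimators and Kolmogorov's entropy," *Annals of Statistics*, vol. 13, pp. 768–774, 1985.
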